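# Re-scale boosting for non-symmetric linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms solve high-dimensional symmetric coercive problems by adding one tensor product at a time. Cancès, Ehrlacher and Lelièvre pointed out that no comparable method is known to converge for general non-symmetric problems, unless it squares the conditioning or solves auxiliary problems at each step. This paper constructs such a method from $L_2$-re-scale boosting (RBoosting). Each iteration makes one RBoosting step towards a response that moves with a running average of the estimates. We prove strong convergence for every well-posed problem in a Hilbert space and every dictionary. For coercive problems, the error after $n$ steps has the optimal order $n^{-1/2}$ when the solution has finite $l^1$ norm. Without coercivity, the order is $n^{-1/4}$ when the solution and an adjoint solution have finite $l^1$ norms, and no method built from the same kind of greedy step does better. Without re-scaling, an arbitrarily small antisymmetric part can cause exponential divergence.

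## I. Introduction

Boosting builds an accurate estimate by adding simple functions one at a time [1]. With tensor products as weak learners, $L_2$-Boosting becomes a solver for high-dimensional partial differential equations, known as the proper generalized decomposition. Its convergence is well understood when the equation minimizes an energy [2], [3]. Many equations, including convection–diffusion and Helmholtz equations, do not.

Cancès, Ehrlacher and Lelièvre [3] reviewed the greedy methods for this situation. The methods with a general convergence proof minimize a norm of the residual. The $L^2$ norm squares the conditioning and needs extra regularity. The dual norm needs the inverse Riesz map, which means solving auxiliary problems during the iteration. The remaining methods have only partial guarantees:

- The Minimax algorithm of Nouy [4] is justified for separated operators.
- Lozinski's Dual Greedy algorithm is justified in finite-dimensional tensor product spaces.
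- The Decomposition algorithm of [3] is justified in finite dimension when its explicit part is small.

The problem left open in [3] is to find a method that avoids both costs and provably converges in the general case.

To our knowledge, later work has not closed this gap. Billaud-Friess, Nouy and Zahm [5] obtained convergence by solving the auxiliary problems to a fixed relative accuracy, with no bound on the number of terms this takes. The adaptive method of Bachmayr and Dahmen [6] has complexity bounds but needs a compressible representation of the operator.

Frank–Wolfe methods for saddle points and variational inequalities [7]–[10] use a similar greedy step. They work on a prescribed bounded set, which here would be an $l^1$ ball known to contain the solution. Nested schemes such as [8] reach distance $n^{-1/2}$, up to logarithms, on strongly convex–concave problems. For the single-loop iteration, the worst-case exponent is reported to depend on the condition number [11].

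Our starting point is RBoosting, introduced by Lin, Wang and Xu [12] following Temlyakov [13]. It multiplies the current estimate by $1-\alpha_k$ before each line search. Xu, Lin, Wang and Xu [14] studied the shrinkage degree $\alpha_k$ in regression, and recommended prescribing it rather than learning it by a two-dimensional search. This suits our problem for two reasons. A prescribed shrinkage degree needs no loss function. It also makes the estimate forget its past at a known speed, so that it can follow a moving response.

We use this idea to solve the problem of [3]. The resulting algorithm performs at most two greedy searches per iteration and has no inner loop. It needs only upper bounds for the norms of the operator, its inverse and the right-hand side. We also determine the best possible rate, which turns out to depend on coercivity and not on symmetry.

Section II describes the algorithms and Section III states the results. Section IV gives two examples, Section V contains the proofs, and Section VI concludes.

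## II. Boosting, RBoosting and MRBoosting

Let $V$ be a real Hilbert space, $a$ a bounded bilinear form and $l$ a bounded linear form. We seek $u^*\in V$ with
$$a(u^*,v)=l(v)\qquad\text{for all }v\in V.\tag{2.1}$$
Write $a(v,w)=\langle Av,w\rangle$, and identify $l$ with its Riesz representative. As in [3], we assume only that (2.1) is *well posed*, meaning that $A$ is invertible. After dividing (2.1) by a constant, we may assume $\|A\|\le1$. The *adjoint solution* $p^*$ is defined by
$$a(v,p^*)=\langle u^*,v\rangle\qquad\text{for all }v\in V.\tag{2.2}$$
It satisfies $\|u^*\|\le\|p^*\|\le\|A^{-1}\|^2\|l\|$.

A *dictionary* is a set $S$ of unit vectors with dense span. For $h\in\operatorname{span}(S)$, put
$$\|h\|_1=\inf\Big\{\sum|c_j|:\ h=\sum c_jg_j,\ g_j\in S\Big\}.$$
In [3], $S$ consists of the normalized tensor products. Maximizing a linear form $r$ over this $S$ amounts to minimizing $\frac12\|g\|^2-r(g)$ over tensor products $g$. This is the usual subproblem of the symmetric case.

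The direct transcription of boosting, with a step factor $\nu\in(0,1]$, is as follows.

> **Algorithm 1: Boosting**
>
> *Step 1 (Initialization).* Set $u_0=0$ and $k=1$.
>
> *Step 2 (Greedy search).* Find $g_k\in S$ maximizing $|l(g)-a(u_{k-1},g)|$.
>
> *Step 3 (Update).* Set $u_k=u_{k-1}+\nu\,(l(g_k)-a(u_{k-1},g_k))\,g_k$.
>
> *Step 4 (Iteration).* Increase $k$ and return to Step 2.

**Remark 2.1.** For $\nu=1$, this is the Decomposition algorithm of [3], with the inner product as the implicit part of $a$.

For a fixed response $y$, RBoosting selects $g_k$ using the residual $y-x_{k-1}$, and then makes a line search from $(1-\alpha_k)x_{k-1}$. We keep this step and let $y$ move. We call the result moving-response RBoosting (MRBoosting). It is defined for a Hilbert space $X$, a dictionary $S_X$, a map $F:X\to X$ whose zero is sought, and a weakness parameter $t\in(0,1]$. The value $t=1$ is allowed when maximizers exist.

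> **Algorithm 2: MRBoosting**
>
> *Step 1 (Initialization).* Fix shrinkage degrees $\alpha_k>0$. Set $x_0=z_0=0$ and $k=1$.
>
> *Step 2 (Moving response).* Set
> $$z_k=\frac{z_{k-1}+\alpha_kx_{k-1}}{1+\alpha_k},\qquad y_k=z_k-F(z_k),\qquad r_k=y_k-x_{k-1}.$$
>
> *Step 3 (Greedy search).* Find $g_k\in S_X$ with $|\langle r_k,g_k\rangle|\ge t\sup_{g\in S_X}|\langle r_k,g\rangle|$. If $r_k=0$, take $g_k=0$.
>
> *Step 4 (Re-scaled line search).* Set
> $$x_k=(1-\alpha_k)x_{k-1}+\langle r_k+\alpha_kx_{k-1},g_k\rangle g_k.$$
>
> *Step 5 (Iteration).* Increase $k$ and return to Step 2.

We use Algorithm 2 in two settings.

**The general setting.** Fix $R>0$ with $R\ge\|p^*\|$. Let $X=V\times V$ and $S_X=(S\times\{0\})\cup(\{0\}\times S)$. Put $N(p)=(1-R/\|p\|)_+\,p$, with $N(0)=0$, and take
$$F(u,p)=\tfrac1{16}\big(u-A^*p,\ Au-l+N(p)\big),\qquad \alpha_k=\frac1{512\sqrt k}.\tag{2.3}$$
Writing $z_k=(u_k,p_k)$, the output is $\bar u_n=\frac1n\sum_{k=1}^nu_k$.

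The system (2.1)–(2.2) is the one behind Nouy's Minimax algorithm, and following its saddle point field goes back to Arrow and Hurwicz [15]. The term $N$ vanishes at $p^*$ and keeps the iterates bounded.

**The coercive setting.** Suppose $a(v,v)\ge\mu\|v\|^2$ with $0<\mu\le1$. Let $X=V$ and $S_X=S$, and take
$$F(z)=\tfrac\mu4(Az-l),\qquad \alpha_k=\frac{\gamma}{k+\gamma^2},\qquad\gamma=\frac{64}{\mu^2}.\tag{2.4}$$
The output is $z_n$.

**Remark 2.2.** The vectors $y_k$ and $r_k$ are never computed. In the general setting, with $x_{k-1}=(x',x'')$, Steps 3 and 4 use them only through the two linear forms
$$g\mapsto\langle u_k-x',g\rangle+\tfrac1{16}\big(a(g,p_k)-\langle u_k,g\rangle\big),$$
$$g\mapsto\langle p_k-x'',g\rangle+\tfrac1{16}\big(l(g)-a(u_k,g)-\langle N(p_k),g\rangle\big).$$
The coercive setting needs one such form. Thus the algorithm only evaluates $a$, $l$ and the inner product on combinations of dictionary elements. It neither inverts the Riesz map nor forms $A^*A$. Both outputs have at most $n$ terms.

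## III. Theoretical behaviors

We first treat arbitrary well-posed problems. We then compare the two algorithms on coercive problems, and finally show that the rates cannot be improved. Throughout, $C$ and $c$ denote positive absolute constants, which we have not optimized.

### A. Convergence for every well-posed problem

**Theorem 3.1.** *In the general setting, for all $n\ge1$ and all $h,q\in\operatorname{span}(S)$,*
$$\|\bar u_n-u^*\|^2\le CR\big(\|u^*-h\|+\|p^*-q\|\big)+\frac C{\sqrt n}\Big(R+\frac{\|h\|_1+\|q\|_1}t\Big)^2.$$
*In particular, $\bar u_n\to u^*$ in $V$ for every well-posed problem and every dictionary.*

Together with Remark 2.2, this answers the question of [3]. The space may be infinite-dimensional, its norm need not be a tensor product norm, and the solution needs no regularity. If $u^*$ and $p^*$ lie in the closure of an $l^1$ ball, the error is $O(n^{-1/4})$. The algorithm does not need to know the radius of that ball.

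### B. Boosting and MRBoosting on coercive problems

**Theorem 3.2.** *In the coercive setting, for all $n\ge1$ and all $h\in\operatorname{span}(S)$,*
$$\|z_n-u^*\|\le\frac{10}\mu\|u^*-h\|+\frac{300}{t\mu^2}\,\frac{\|h\|_1}{\sqrt n}.$$

The size of the antisymmetric part affects only the constants. The order $n^{-1/2}$ is optimal for any $n$-term approximation. Indeed, if $S$ is orthonormal and $u^*$ is the mean of $2n$ of its elements, then every $n$-term error is at least $1/(2\sqrt n)$.

Algorithm 1 behaves very differently.

**Proposition 3.3.** *Let $V=\ell^2\otimes\ell^2$ and let $S$ be the set of unit tensor products. For all $\varepsilon>0$ and $\nu\in(0,1]$, there are a skew-adjoint $K$ with $\|K\|\le\varepsilon$, a form $l$ and a number $q>1$ such that Algorithm 1, applied with $A=I+K$, gives $\|u_k\|\ge q^k$ for all $k\ge1$.*

Here $A$ is left unnormalized, so that its symmetric part is the identity. The proposition shows that no smallness condition extends the convergence theorem for the Decomposition algorithm to infinite dimension. Shrinking the step by a constant factor does not help.

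### C. Optimality without coercivity

One may ask whether the slower rate in Theorem 3.1, and the appearance of $p^*$, are defects of our algorithm. To answer this, we consider all methods that use greedy searches of the kind in Remark 2.2.

**Definition 3.4.** A sequence $g_1,\dots,g_n\in S$ is *admissible* if each $g_k$ maximizes over $S$ the absolute value of a nonzero linear form
$$g\mapsto\lambda\,l(g)+a(w_1,g)+a(g,w_2)+\langle w_3,g\rangle,$$
where $\lambda\in\mathbf R$ and $w_1,w_2,w_3\in\operatorname{span}\{g_1,\dots,g_{k-1}\}$ may be chosen freely at each step.

This covers every rule for step sizes and shrinkage degrees, including data-driven rules and full re-optimization of the coefficients. It also covers inner loops that approximate the Riesz representative of the residual by greedy steps. With $t=1$, $n$ iterations of Algorithm 2 use at most $2n$ such searches.

**Theorem 3.5.** *For every $n\ge1$ there are a finite-dimensional $V$, a finite dictionary $S$, and a problem (2.1) with $A=A^*$, $\|A\|\le1$, $\|A^{-1}\|\le C$, $\|u^*\|_1\le1$ and $\|p^*\|_1\le1$, such that every admissible sequence satisfies*
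$$\operatorname{dist}\big(u^*,\operatorname{span}\{g_1,\dots,g_n\}\big)\ge c\,n^{-1/4}.$$
*If the condition on $\|p^*\|_1$ is dropped, the right-hand side can be replaced by $c$.*

So the exponent $1/4$ is sharp, and no uniform rate follows from a bound on $\|u^*\|_1$ alone. The theorem holds however ties are broken. It uses a specially constructed dictionary, so it does not exclude faster rates for a particular one, such as tensor products.

## IV. Examples

We report no simulations, and only indicate how the theorems apply to two standard equations. Let $\Omega$ be a bounded product domain in $\mathbf R^d$, let $V=H_0^1(\Omega)$ carry the $H^1$ norm, and let $b\in\mathbf R^d$.

*Convection–diffusion.* One of the model problems of [3] is $-\Delta u+b\cdot\nabla u+u=f$. Here $a(v,v)=\|v\|^2$. The antisymmetric part is $\frac12\int(v\,b\cdot\nabla u-u\,b\cdot\nabla v)$, which has norm at most $|b|/2$. After normalization, Theorem 3.2 applies with $\mu=2/(2+|b|)$. It covers every $b$, with constants that depend only on $|b|$ and $t$.

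*Helmholtz with convection.* The equation $-\Delta u+b\cdot\nabla u-\omega^2u=f$ is not coercive for large $\omega$. By the Fredholm alternative, it is well posed outside a discrete set of frequencies. Theorem 3.1 gives strong convergence at every frequency outside that set.

## V. Proofs

### A. The upper bounds

We treat both settings at once. Suppose that there are $z^*\in X$ and a differentiable $\Psi:X\to\mathbf R$ with the following properties.

- **(H1)** $F(z^*)=\nabla\Psi(z^*)=0$ and $\Psi(z^*)=0$, and both $F$ and $\nabla\Psi$ are $\frac14$-Lipschitz.
- **(H2)** $\|F(z)-\nabla\Psi(z)\|^2\le\frac14\langle F(z),z-z^*\rangle$ for all $z$.

For $h\in\operatorname{span}(S_X)$, put $B=\|h\|_1/t$ and $\delta=\|z^*-h\|$. The first lemma is the standard one-step estimate for relaxed greedy algorithms [13], [16].

**Lemma 5.1.** *For every $k\ge1$,*
$$\|y_k-x_k\|^2\le\|r_k\|^2+2\alpha_k\langle r_k,x_{k-1}-h\rangle+\alpha_k^2(\|x_{k-1}\|+B)^2.$$

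*Proof.* Choose $g=\pm g_k$ with $\langle r_k,g\rangle\ge0$. Step 3 gives $B\langle r_k,g\rangle\ge\langle r_k,h\rangle$. Step 4 minimizes $\|y_k-(1-\alpha_k)x_{k-1}-\beta g\|$ over $\beta$. Taking $\beta=\alpha_kB$ gives
$$\|y_k-x_k\|^2\le\|r_k+\alpha_k(x_{k-1}-Bg)\|^2.$$
Expanding the square proves the lemma. ∎

We now construct a substitute for the missing loss function. Let
$$W(x,z)=\tfrac12\|x-z\|^2+\langle F(z),x-z\rangle.$$
This is the function underlying Fukushima's regularized gap [17]. Put
$$\zeta_k=z_k-z^*,\qquad w_k=x_{k-1}-z_k,\qquad P_k=\langle F(z_k),\zeta_k\rangle,\qquad Q_k=\|w_k\|^2+\|\zeta_k\|^2,$$
and define
$$E_k=W(x_k,z_k)+\tfrac12\|\zeta_k\|^2+2\Psi(z_k).$$
By (H1), we have $|\langle F(z_k),x_k-z_k\rangle|\le\frac18(\|\zeta_k\|^2+\|x_k-z_k\|^2)$ and $|2\Psi(z_k)|\le\frac14\|\zeta_k\|^2$. Hence
$$\tfrac18\|\zeta_k\|^2+\tfrac38\|x_k-z_k\|^2\le E_k\le\tfrac78\|\zeta_k\|^2+\tfrac58\|x_k-z_k\|^2.\tag{5.1}$$
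If $\Psi=0$, the constant $\frac18$ improves to $\frac38$.

**Lemma 5.2.** *Assume (H1), (H2) and $\alpha_k\le\frac18$. Then $E_{k-1}\le Q_k$, and*
$$E_k-E_{k-1}\le-\alpha_k\big(\|w_k\|^2+\tfrac12P_k\big)+\alpha_k\delta\big(\|w_k\|+\|F(z_k)\|\big)+2\alpha_k^2\big(Q_k+\delta^2+4B^2\big).\tag{5.2}$$

*Proof.* Write $\alpha=\alpha_k$, $w=w_k$ and $F_j=F(z_j)$. Step 2 gives
$$z_k-z_{k-1}=\alpha w,\qquad x_{k-1}-z_{k-1}=(1+\alpha)w,\qquad r_k=-(w+F_k).$$
By (5.1) and $\alpha\le\frac18$,
$$E_{k-1}\le\tfrac78(1+\alpha)(\|\zeta_k\|^2+\alpha\|w\|^2)+\tfrac58(1+\alpha)^2\|w\|^2\le Q_k.$$

We split $E_k-E_{k-1}$ into four increments. For the first, note that $W(x,z_k)=\frac12\|y_k-x\|^2-\frac12\|F_k\|^2$. Also $x_{k-1}-h=w+\zeta_k+(z^*-h)$, so that $\|x_{k-1}\|+B\le\|w\|+\|\zeta_k\|+\delta+2B$. Lemma 5.1 therefore gives
$$W(x_k,z_k)-W(x_{k-1},z_k)\le-\alpha\langle w+F_k,w+\zeta_k\rangle+\Delta,$$
where $\Delta$ is the sum of the last two terms of (5.2).

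For the second increment, the Lipschitz bound on $F$ gives
$$\begin{aligned}W(x_{k-1},z_k)-W(x_{k-1},z_{k-1})&=-\big(\alpha+\tfrac{\alpha^2}2\big)\|w\|^2+(1+\alpha)\langle F_k-F_{k-1},w\rangle-\alpha\langle F_k,w\rangle\\&\le-\tfrac34\alpha\|w\|^2-\alpha\langle F_k,w\rangle.\end{aligned}$$
The remaining two increments satisfy
$$\tfrac12\|\zeta_k\|^2-\tfrac12\|\zeta_{k-1}\|^2=\alpha\langle\zeta_k,w\rangle-\tfrac{\alpha^2}2\|w\|^2,$$
$$2\Psi(z_k)-2\Psi(z_{k-1})\le2\alpha\langle\nabla\Psi(z_k),w\rangle+\tfrac{\alpha^2}4\|w\|^2.$$

When we add the four estimates, the terms $\alpha\langle\zeta_k,w\rangle$ cancel. This is the reason for using the same shrinkage degree in Steps 2 and 4. We obtain
$$E_k-E_{k-1}\le-\tfrac74\alpha\|w\|^2-\alpha P_k-2\alpha\langle F_k-\nabla\Psi(z_k),w\rangle+\Delta.$$
Finally, (H2) gives
$$2|\langle F_k-\nabla\Psi(z_k),w\rangle|\le\tfrac12\|w\|^2+2\|F_k-\nabla\Psi(z_k)\|^2\le\tfrac12\|w\|^2+\tfrac12P_k,$$
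and (5.2) follows. ∎

*Proof of Theorem 3.1.* We first verify (H1) and (H2). Let $z^*=(u^*,p^*)$. For $z=(u,p)$, write $e=u-u^*$ and $\pi=p-p^*$, and define
$$\Psi(z)=\tfrac1{16}\Big(\tfrac12\|e\|^2-\langle Ae,\pi\rangle+\tfrac12(\|p\|-R)_+^2\Big).$$
Since $Au^*=l$ and $A^*p^*=u^*$,
$$F(z)=\tfrac1{16}\big(e-A^*\pi,\ Ae+N(p)\big),\qquad\nabla\Psi(z)=\tfrac1{16}\big(e-A^*\pi,\ -Ae+N(p)\big).$$
The map $N$ is the identity minus the projection onto a ball, so it is $1$-Lipschitz. Also $N(p^*)=0$. Hence (H1) holds.

From $\|p^*\|\le R$ we get $\langle N(p),\pi\rangle\ge(\|p\|-R)_+^2$. Therefore
$$\langle F(z),z-z^*\rangle\ge\tfrac1{16}\big(\|e\|^2+(\|p\|-R)_+^2\big).\tag{5.3}$$
Since $\|F(z)-\nabla\Psi(z)\|^2\le\|e\|^2/64$, (H2) holds as well.

Next we show that the iterates are bounded. We have $\|\pi\|\le(\|p\|-R)_++2R$, so (5.3) gives $\|\zeta_k\|^2\le32P_k+8R^2$. Hence
$$\|w_k\|^2+\tfrac12P_k\ge\tfrac1{64}Q_k-\tfrac18R^2.$$
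Apply (5.2) with the comparison element $0$, for which $B=0$ and $\delta^2=\|z^*\|^2\le2R^2$. Then
$$\delta(\|w_k\|+\|F(z_k)\|)\le2R\sqrt{Q_k}\le\tfrac1{256}Q_k+256R^2.$$
As $2\alpha_k\le\frac1{256}$, we obtain
$$E_k-E_{k-1}\le\alpha_k\big(257R^2-\tfrac1{128}Q_k\big)\le\alpha_k\big(257R^2-\tfrac1{128}E_{k-1}\big).$$
Since $E_0\le2R^2$, induction gives $0\le E_k\le128\cdot257R^2$. By (5.1) and $\|w_k\|\le\|x_{k-1}-z_{k-1}\|$, it follows that $Q_k\le CR^2$.

Now apply (5.2) with the comparison element $(h,q)$. Here $B\le(\|h\|_1+\|q\|_1)/t$ and $\delta\le\|u^*-h\|+\|p^*-q\|$, and also $\delta\le\sqrt2R+B$. With (5.3), this gives
$$\tfrac1{32}\|u_k-u^*\|^2\le\tfrac12P_k\le\frac{E_{k-1}-E_k}{\alpha_k}+CR\delta+C\alpha_k(R+B)^2.$$
Since $1/\alpha_k$ increases and $E_k\ge0$, summation by parts yields
$$\sum_{k=1}^n\frac{E_{k-1}-E_k}{\alpha_k}\le\frac{\sup_kE_k}{\alpha_n}\le CR^2\sqrt n.$$
Moreover $\sum_{k\le n}\alpha_k\le\sqrt n$. Averaging over $k\le n$ and using the convexity of $\|\cdot\|^2$ proves the stated bound.

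Letting $n\to\infty$ gives $\limsup_n\|\bar u_n-u^*\|^2\le CR\delta$. Since $\operatorname{span}(S)$ is dense, $\delta$ can be made arbitrarily small. ∎

*Proof of Theorem 3.2.* Take $z^*=u^*$ and $\Psi=0$. Then (H1) is clear, and (H2) follows from
$$\langle F(z),z-u^*\rangle\ge\tfrac{\mu^2}4\|z-u^*\|^2\ge4\|F(z)\|^2.$$
These inequalities also give
$$\delta(\|w_k\|+\|F(z_k)\|)\le\tfrac12\|w_k\|^2+\tfrac14P_k+\tfrac34\delta^2,\qquad \tfrac12\|w_k\|^2+\tfrac14P_k\ge\tfrac4\gamma Q_k.$$
Since $\alpha_k\le1/\gamma\le1/64$, Lemma 5.2 yields
$$E_k\le\Big(1-\frac{2\alpha_k}\gamma\Big)E_{k-1}+\alpha_k\delta^2+8\alpha_k^2B^2.$$

We claim that
$$E_k\le\frac\gamma2\delta^2+\frac{8\gamma^2B^2}{k+\gamma^2}.$$
For $k=0$ this follows from $E_0=\frac12\|u^*\|^2\le\delta^2+B^2$. For the inductive step, put $s=k+\gamma^2$, so that $\alpha_k=\gamma/s$, and use
$$\Big(1-\frac2s\Big)\frac1{s-1}+\frac1{s^2}\le\frac1s.$$
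Finally, $\|\zeta_n\|^2\le\frac83E_n$ gives
$$\|\zeta_n\|\le\sqrt{\frac{4\gamma}3}\,\delta+\frac{8\gamma}{\sqrt3}\frac B{\sqrt n}\le\frac{10}\mu\delta+\frac{300}{\mu^2}\frac B{\sqrt n}.\qquad∎$$

### B. Divergence without re-scaling

*Proof of Proposition 3.3.* Regard $V$ as the space of Hilbert–Schmidt matrices, and let $e_1,e_2,\dots$ be the diagonal matrix units. Put $\kappa=\varepsilon/\pi$. Let $K$ vanish on the off-diagonal matrices, and set
$$Ke_j=-\kappa\sum_{i\ne j}\frac{e_i}{i-j}.$$
Hilbert's inequality [18] states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has norm at most $\pi$ on $\ell^2$. Thus $K$ is skew-adjoint and $\|K\|\le\varepsilon$.

Choose $q>1$ with $\nu\kappa\sum_{s\ge1}q^{-s}/s=1$. Let $l$ be the diagonal matrix with entries
$$l_i=\kappa\sum_{j=-\infty}^0\frac{q^j}{i-j}.$$
These entries are $O(1/i)$, so $l\in V$.

We show by induction that $u_k=\sum_{j=1}^kq^je_j$. If this holds for $k$, the residual $l-Au_k$ is diagonal. For $i>k$, its $i$-th entry is $\kappa\sum_{j\le k}q^j/(i-j)$. This is positive, decreases strictly in $i$, and equals $q^{k+1}/\nu$ at $i=k+1$. For $i\le k$, the entry is
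$$\Big(\frac1\nu-1\Big)q^i-\kappa\sum_{s=1}^{k-i}\frac{q^{i+s}}s.$$
Both terms of this difference lie in $[0,q^{k+1}/\nu)$. For the second, this follows from the rearrangement inequality $\sum_{s=1}^{k-i}q^{i+s}/s\le\sum_{s=1}^{k-i}q^{k+1-s}/s$.

Hence the largest singular value of the residual is simple, and $g_{k+1}=\pm e_{k+1}$. Step 3 then adds $q^{k+1}e_{k+1}$. ∎

### C. The lower bound

The construction combines a chain of the type used by Nesterov [19] with the fact that a greedy search reveals only one element at a time, as in Lan's lower bounds [20]. The new ingredient is a barrier that forces each link of the chain to cost many searches. We first build the chain, then make the operator well conditioned, and finally complete the dictionary.

Let $m\ge M\ge2$ be even integers, and put $\eta=m^{-1/2}$. Let $X_0=U\oplus U'$, where

- $U$ has the orthonormal basis $e_j$, $f_{j,i}$, for $1\le j\le M$ and $1\le i\le m$;
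- $U'$ has the orthonormal basis $e'_j$, for $0\le j<M$, and $f'_{j,i}$, for $1\le j\le M$ and $1\le i\le m$.

For $j\ge1$, define the unit vectors $d_j=\eta\sum_i(-1)^if_{j,i}$ and $d'_j=\eta\sum_i(-1)^if'_{j,i}$. Put $e_0=d_0=d'_0=0$. Define $G:U'\to U$ by
$$Ge'_j=e_{j+1}-e_j+d_j,\qquad Gf'_{j,i}=f_{j,i}.$$
Extend $G$ by zero on $U$, and let $A_0=G+G^*$. Then $\|A_0\|\le4$. Set
$$u_0=\eta\sum_{j=1}^Me_j,\qquad p_0=\eta\sum_{j=0}^{M-1}(M-j)(e'_j-d'_j).$$
A direct calculation gives
$$A_0p_0=u_0,\qquad A_0u_0=\eta e'_0,\qquad\|p_0\|^2\le2M^3/m.\tag{5.4}$$

With $\theta_j=(1+j\eta^2)^{-1/2}$, the elements of *level* $j$ are the unit vectors
$$s_{j,i}=\theta_j\big(\eta(e_1+\dots+e_j)+f_{j,i}\big).$$
We add one more element of level $M$, namely $\theta_M(u_0-f_{M,1})$.

Let $T\subset U'$ consist of the normalized nonzero vectors whose coordinates are integers in $[-L,L]$. Take $L$ so large that $T$ is a $\frac12$-net of the unit sphere of $U'$. Let $S_0$ be the union of $T$ and all the levels. With respect to $S_0$,
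$$\|u_0\|_1\le1/\theta_M\le\sqrt2,\qquad\|p_0\|_1\le2\|p_0\|.\tag{5.5}$$

**Lemma 5.3.** *There is $\tau\in(0,1)$ with the following property. Let $n\le Mm/4$ and $g_1,\dots,g_n\in S_0$. Suppose that for each $k$,*
$$|\langle\varphi,g_k\rangle|\ge(1-\tau)\max_{g\in S_0}|\langle\varphi,g\rangle|>0$$
*for some $\varphi=\lambda A_0u_0+A_0x+x'$ with $\lambda\in\mathbf R$ and $x,x'\in\operatorname{span}\{g_1,\dots,g_{k-1}\}$. Then no $g_k$ has level greater than $M/2$.*

*Proof.* Choose $\tau$ so that $1-\tau$ exceeds every ratio $\theta_{j+1}/\theta_j$, and every number $\sqrt{1-\xi^2}$ where $\xi$ is a nonzero coordinate of an element of $T$. This is possible because these are finitely many numbers below $1$.

At a given step, let $I$ be the set of pairs $(j,i)$ such that $s_{j,i}$ has been selected. Let $J$ be the highest selected level, with $J=0$ if there is none. Put
$$U'(I)=\operatorname{span}\big(\{e'_0\}\cup\{e'_j,f'_{j,i}:(j,i)\in I\}\big).$$
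We prove by induction that $J\le M/2$ and that all selected elements of $T$ lie in $U'(I)$.

For $(j,i)\in I$, the vector $G^*s_{j,i}$ is a combination of $e'_0$, $e'_j$ and $f'_{j,i}$. By (5.4) and the induction hypothesis, the $U'$-component of $\varphi$ therefore lies in $U'(I)$. Suppose that $g\in T$ has $\langle\varphi,g\rangle\ne0$ and a nonzero coordinate $\xi$ outside $U'(I)$. Deleting this coordinate and renormalizing gives $\tilde g\in T$ with
$$|\langle\varphi,g\rangle|=\sqrt{1-\xi^2}\,|\langle\varphi,\tilde g\rangle|.$$
So $g$ cannot be selected.

The $U$-component of $\varphi$ is $Gv+s$, with $v\in U'(I)$ and $s\in\operatorname{span}\{s_{j,i}:(j,i)\in I\}$. Let $\beta$ be the coefficient of $e'_J$ in $v$, and put $\sigma=\eta\langle\varphi,e_1+\dots+e_J\rangle$. Then $\langle\varphi,e_{J+1}\rangle=\beta$. Moreover, $\varphi$ is orthogonal to $e_j$ for $j>J+1$ and to $f_{j,i}$ for $j>J$. Hence every element $g$ of level $j>J$ has
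$$|\langle\varphi,g\rangle|=\theta_j|\sigma+\eta\beta|.$$
In particular, no level above $J+1$ can be selected.

Suppose now that $J\ge1$ and that fewer than $m/2$ elements of level $J$ have been selected. Then level $J$ has unselected indices $i$ of both parities. For these indices,
$$\langle\varphi,s_{J,i}\rangle=\theta_J\big(\sigma+(-1)^i\eta\beta\big).$$
One of these values has modulus $\theta_J(|\sigma|+\eta|\beta|)$. So level $J+1$ cannot be selected either.

Thus the highest level rises by at most one at a time, and it leaves a level $J\ge1$ only after $m/2$ selections at that level. Reaching level $M/2+1$ takes more than $Mm/4$ steps, which completes the induction. ∎

*Proof of Theorem 3.5.* For the first assertion, take $m=M^3$ and $\hat p=p_0$. For the second, take $m=M$ and $\hat p=0$. In both cases, let $M$ be the least positive even integer with $Mm/4\ge n$. Then $\|\hat p\|\le\sqrt2$ and $\langle A_0\hat p,\hat p\rangle=0$.

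*Step 1: a well-conditioned operator.* On $X_1=X_0\oplus X_0\oplus\mathbf R$, define the self-adjoint operator
$$A_1(x,y,\xi)=\big(A_0x+y,\ x-\xi\hat p,\ \xi-\langle y,\hat p\rangle\big).$$
The equation $A_1(x,y,\xi)=(v,v',\chi)$ has the unique solution
$$\xi=\chi+\langle v-A_0v',\hat p\rangle,\qquad x=v'+\xi\hat p,\qquad y=v-A_0x.$$
Hence $\|A_1\|\le C$ and $\|A_1^{-1}\|\le C$.

Put $u^*=(u_0,0,1)$ and $l=A_1u^*$. Let $S_1$ consist of $(0,0,1)$ and the vectors $(g,0,0)$ with $g\in S_0$. By (5.5), $\|u^*\|_1\le C$. In the first case, $A_1(p_0,0,1)=u^*$, so $p^*=(p_0,0,1)$ and $\|p^*\|_1\le C$.

For $w=(x,0,\xi)$ and $w'=(x',0,\xi')$, the first component of $\lambda l+A_1w+w'$ is
$$\lambda A_0u_0+A_0x+x'.\tag{5.6}$$
This has the form required in Lemma 5.3.

*Step 2: a spanning dictionary.* Let $V=X_1\oplus\mathbf R^{2n}$ and $A=A_1\oplus D$, where $D=\operatorname{diag}(1,-1,1,-1,\dots)$. Extend $u^*$, $p^*$, $l$ and the elements of $S_1$ by zero. Put $v(s)=(1,s,\dots,s^{2n-1})$, so that $Dv(s)=v(-s)$.

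Let $b_1,\dots,b_d$ be an orthonormal basis of $X_1$, and put $b_i=0$ for $d<i\le d+2n$. For a small $\varepsilon>0$, let $S$ consist of $S_1$ and the normalizations of
$$\psi_i=(\varepsilon b_i,\ v(i)),\qquad1\le i\le d+2n.$$
The vectors $\psi_i$ with $i>d$ span $\mathbf R^{2n}$, and so $S$ spans $V$.

Consider coefficients $\beta_i,\beta'_i$ supported on a common set of at most $n$ indices, and put
$$\Gamma=\sum_i(|\beta_i|+|\beta'_i|),\qquad\omega=\sum_i\big(\beta_iv(-i)+\beta'_iv(i)\big).$$
Any $2n$ vectors $v(s)$ with distinct $s$ are linearly independent. By compactness there is $c_0>0$, independent of $\varepsilon$ and of the coefficients, such that
$$\|\omega\|\ge\max_{i>d}\frac{|\langle\omega,v(i)\rangle|}{\|v(i)\|}\ge c_0\Gamma.\tag{5.7}$$
Fix $\varepsilon$ with $(1+\|A_1\|)\,\varepsilon\le c_0\tau/2$.

*Step 3: the added elements do not help.* Consider a step of an admissible sequence. Since $A=A^*$, its linear form is represented by $\Phi=\lambda l+Aw+w'$, with $w$ and $w'$ in the span of the earlier elements. Write
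$$w=\tilde w+\sum_i\beta_i\psi_i,\qquad w'=\tilde w'+\sum_i\beta'_i\psi_i,$$
where $\tilde w$ and $\tilde w'$ are combinations of earlier elements of $S_1$, and the sums run over the added elements selected so far. Then $\Phi=(\tilde\Phi+\rho,\ \omega)$, where
$$\tilde\Phi=\lambda l+A_1\tilde w+\tilde w',\qquad\|\rho\|\le(1+\|A_1\|)\,\varepsilon\Gamma.$$
Let $H=\max_{g\in S}|\langle\Phi,g\rangle|$, which is positive because $S$ spans $V$. By (5.7), $H\ge c_0\Gamma$, and so $\|\rho\|\le\tau H/2$.

If the selected element $g_k$ belongs to $S_1$, it follows that
$$|\langle\tilde\Phi,g_k\rangle|\ge(1-\tau/2)H>0,\qquad\max_{g\in S_1}|\langle\tilde\Phi,g\rangle|\le(1+\tau/2)H.$$
The ratio of these two bounds is at least $1-\tau$. By (5.6), the selected elements of $S_0$ satisfy the hypothesis of Lemma 5.3. So none of them involves $e_j$ with $j>M/2$.

Finally, let $w=\tilde w+\sum_i\beta_i\psi_i$ be any element of $\operatorname{span}\{g_1,\dots,g_n\}$, decomposed as above. The coordinates $e_j$ with $j>M/2$ give $\|u^*-\tilde w\|\ge\eta\sqrt{M/2}$. Write $w=(\tilde w+\rho,\ \omega)$. Then (5.7) and $\varepsilon\le c_0$ give $\|\rho\|\le\|\omega\|$. Therefore
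$$\eta\sqrt{M/2}\le\|u^*-\tilde w-\rho\|+\|\omega\|\le\sqrt2\,\|u^*-w\|,$$
that is, $\|u^*-w\|\ge\frac12\sqrt{M/m}$.

In the first case $M\le4n^{1/4}$, so this bound is at least $\frac18n^{-1/4}$. In the second case it equals $\frac12$. Multiplying $a$ and $l$ by suitable absolute constants gives the normalizations in the theorem and does not change the admissible sequences. ∎

## VI. Conclusion

We have used RBoosting with a prescribed shrinkage degree to solve linear problems that have no energy. Firstly, MRBoosting converges for every well-posed problem without normal equations or auxiliary solves, which settles the question raised in [3]. Secondly, it attains the optimal order $n^{-1/2}$ on coercive problems, where the algorithm without re-scaling can diverge. Thirdly, without coercivity the best order over all admissible greedy methods is exactly $n^{-1/4}$, and it is reached with a shrinkage degree of order $k^{-1/2}$.

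Two questions remain open. We do not know whether convergence in the general case is possible without the a priori bound $R$, or whether the exponent $1/4$ can be improved for the tensor product dictionary.
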